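# Depth is Exponentially More Powerful than Width in Deep Forest with Coordinated Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Forest (DF) stacks forests and appends the predictions of each layer to the input of the next, an operation called prediction concatenation (PreConc). For fully grown trees, Lyu, He and Zhou [3] stated that two layers of $M$ trees converge at rate $\mathcal O(1/M^2)$, against $\mathcal O(1/M)$ for Random Forest (RF). We obtain a sharp rate at every depth. We construct a DF with coordinated subsamples and $L$ layers of $M$ fully grown trees whose large-sample risk is at most $\sigma^2/(M-3\sqrt M+2)^L$, where $\sigma^2$ is the noise variance. This holds for every continuous regression function. No cascade in a broad class containing ours goes below $\sigma^2/((M+1)^L-1)$, so both the exponent and the leading constant are optimal in that class. With $T$ trees in total, the limiting risk is exponentially small in $T$. We also show that the algorithm has to be changed: with small independent subsamples the risk is $\Omega(1/M)$ at every depth, and the inequality stated in [3] is false.

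## 1 Introduction

Random forest [1] averages randomized decision trees that are trained in parallel. Deep forest [2] arranges forests in layers and uses PreConc to pass information between them. In both methods the trees are often fully grown. Each tree then returns one noisy label, however large the sample is, and the noise can only be removed by combining trees. It is natural to ask how many trees this takes, and whether layers reduce the number.

For RF, Scornet [5] bounded the risk gap between $M$ trees and infinitely many trees by $\mathcal O(\log n/M)$. For a two-layer forest $\bar h_{2,M,n}$ with $M$ trees per layer, Theorem 4 of Lyu, He and Zhou [3] states that, for all $M$ and $n$,

$$0\le R(\bar h_{2,M,n})-R(\bar h_{2,\infty,n})\le \frac{64\|f\|_\infty^2+64\sigma^2(1+4\log n)}{M^2}.\tag{1}$$

They assume an additive regression function $f$, uniform inputs, Gaussian noise, a vanishing subsampling rate and small variation of $f$ in the leaves. They also assume a condition on the dependence between partitions and labels, which they leave unverified. To our knowledge, (1) is the fastest rate in $M$ that has been stated for this problem.

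**Contributions.**

- We construct a DF whose entire limiting risk is $(1+o(1))\sigma^2M^{-L}$ as $M\to\infty$, for every depth $L$. With ten trees per layer and $T$ in total, it is at most $\sigma^2 6^{-T/10}$. We do not assume additivity, uniform inputs, small leaf variation or the unverified dependence condition.
- We prove a matching lower bound for all nondegenerate cascades built from data blocks, whatever their weights and pattern of data sharing.
- We show that the algorithm of [3] does not satisfy (1), and we remove the factor $\log n$ from the bound for RF.

Our forest keeps PreConc, the original labels and one sample per leaf. It differs from the algorithm of [3] in three ways: subsamples are coordinated across layers, a layer passes on several weighted forest predictions, and small nodes are cut at the median. The sharp constant refers to the limit $n\to\infty$ for a fixed architecture. We also bound the finite-sample remainder.

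**Organization.** Section 2 reviews earlier work, and Sections 3 and 4 define the model and the forests. Section 5 gives two properties of PreConc, from which Section 6 derives the main results. Section 7 concludes. Complete proofs are in the supplementary material.

## 2 Related work

Scornet, Biau and Vert [4] studied the consistency of Breiman's forest in additive models and introduced the dependence condition used in [3]. Scornet [5] related finite forests to infinite ones and proved consistency of fully grown quantile forests. Chetverikov, Shaikh and Wilhelm [6] showed that, with one covariate, bootstrap forests with a fixed node size are inconsistent for any number of trees. Our trees are the grafted trees of Waltz [7], grown to one sample per leaf.

For deep forests, Lyu, Yang and Zhou [8] gave margin bounds, and Arnould, Boyer and Scornet [9] bounded the risk of a shallow network of centered trees. Lyu, Wu, Zheng and Ye [10] proved an exponential advantage of depth in expressiveness. Their result concerns the functions a forest can represent, whereas ours concerns a forest trained on noisy labels.

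Several of our tools are known. Bounding selection effects by mutual information follows Russo and Zou [11], and we combine it with a form of Shearer's inequality [12]. The shrinkage of cells under balanced random cuts is standard [5, 7, 13]. The sign symmetry used in our counterexample also appears in [6]. Our lower bound for cascades is an argument of Cramér–Rao type.

## 3 Setting and notations

**Setting.** We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ that satisfies the following assumption throughout.

**Assumption 1.** *We have $y=f(x)+\epsilon$, where $x\in[0,1]^d$ has atomless marginals, $f$ is continuous, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$.*

As in [4, 5], the risk $R(h)=\mathbb E(h(x)-f(x))^2$ averages over the test point, the sample and the randomization. We write

$$\omega(t)=t+\sup\{|f(x)-f(x')|:\|x-x'\|_\infty\le t\}.$$

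**Trees and forests.** A tree partitions a feature space $\mathbb R^D$ by recursive axis-aligned cuts. It is *fully grown* if each leaf contains exactly one of its training points, whose label it predicts. Different trees use independent random seeds.

Fix $\gamma\in(0,1)$. A *grafted tree* on $q$ points is a fully grown tree built in two stages.

1. The upper part uses any rule that cuts at midpoints between sample values and keeps at least $q^\gamma$ points in each node. The rule may use the labels. The main example is CART with this minimum leaf size.
2. Each remaining node with $s\ge2$ points is cut along an independent, uniformly random coordinate, midway between the order statistics $\lfloor s/2\rfloor$ and $\lfloor s/2\rfloor+1$. If these are tied, the first raw coordinate is used.

## 4 Deep forest

### 4.1 Deep forest with independent subsamples

The *independent cascade* $\bar h_{L,M,n}$ has $L$ layers of $M$ fully grown trees with a common, arbitrary splitting rule. Each tree independently draws a uniform subsample of size $a$ without replacement. A layer outputs the average of its trees, and the next layer uses $x$ together with this output as its features.

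With CART splits and $L=2$, this is Algorithm 1 of [3] in the fully grown regime. With $L=1$ it is a random forest, denoted $h_{M,n}$.

### 4.2 Deep forest with coordinated subsamples

A *block cascade* has $M_\ell$ grafted trees in layer $\ell=1,\dots,L$. Let $g_t(x)$ be the prediction of tree $t$, and let $g(x)$ be the vector of all these predictions.

- **Samples.** Each tree $t$ of layer $\ell$ owns a block $B_t$ of $b_\ell$ observations. The blocks are disjoint and fixed in advance. The tree also has a set $J_t$ of *hosts* among the trees of earlier layers. It is trained, with the original labels, on $B_t$ and on every $B_s$ with $t\in J_s$. The latter points are its *guests*.
- **PreConc.** Layer $\ell$ uses the features $[x,\Lambda_\ell g(x)]$, for training and test points alike. Each row of the fixed matrix $\Lambda_\ell$ is a probability vector on the earlier trees, so each new feature is the prediction of a weighted forest. The first layer uses $x$ alone.
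- **Output.** The estimator is $\hat h_n=w^\top g$, for a fixed probability vector $w$ on the last layer.

Our forest is the following block cascade, which has $k^2+1$ trees per layer.

> **Algorithm 1: Coordinated deep forest**
>
> **Require:** depth $L$, an integer $k\ge2$, and block sizes $b_1,\dots,b_L$. Set $\lambda=\sqrt{k(k-1)}$.
>
> For $\ell=1,\dots,L$:
>
> 1. Grow a tree $W_\ell$ on its own block.
> 2. For $i,j\in[k]$, grow a tree $g_{\ell,i,j}$ on $B_{\ell,i,j}\cup\bigcup_{i'\in[k]}B_{\ell+1,i',i}$. The blocks of layer $L+1$ are empty.
> 3. Set $A_{\ell,i}=\frac1k\sum_j g_{\ell,i,j}$.
> 4. Give the next layer the raw features and the $k$ predictions $(A_{\ell,i}+\lambda W_\ell)/(1+\lambda)$.
>
> **Return** $\hat h_n=\frac1k\sum_iA_{L,i}$.

We call block sizes *separated* if $b_1\ge\dots\ge b_L\to\infty$, the blocks fit in the sample, and

$$b_{\ell+1}^4\,\omega(b_\ell^{-c})\to0\qquad\text{for all }c>0\text{ and }\ell<L.$$

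Such sizes exist for every continuous $f$: take $b_1=\lfloor n/\sum_\ell M_\ell\rfloor$ and $b_{\ell+1}=\lfloor\omega(1/\log b_\ell)^{-1/5}\rfloor$. Diverging sizes with $\log b_{\ell+1}=o(\log b_\ell)$ work for all Hölder functions at once.

## 5 Properties of prediction concatenation

We first describe a block cascade by a finite Gaussian model. Let $\varepsilon$ and $(\zeta_t)_t$ be independent standard normal variables. For every set $J$ of trees, define $o^J$ layer by layer. For $t$ in layer $\ell$, put

$$o^J_t=\begin{cases}\varepsilon,&t\in J,\\ \beta_t^\top\Lambda_\ell o^J+\tau_t\zeta_t,&t\notin J,\end{cases}\tag{2}$$

where $\beta_t$ and $\tau_t\ge0$ are given by

$$\mathbb E[\varepsilon\mid\Lambda_\ell o^{J_t}]=\beta_t^\top\Lambda_\ell o^{J_t},\qquad \tau_t^2=\operatorname{Var}[\varepsilon\mid\Lambda_\ell o^{J_t}].\tag{3}$$

In the first layer, $\beta_t$ is empty and $\tau_t=1$. The variable $\sigma o_t^J$ models the error of tree $t$ at a point that lies in the training sets of the trees in $J$. A test point has $J=\emptyset$.

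A cascade is *nondegenerate* if two conditions hold. First, every $\tau_t$ is positive. Second, for each $\ell\ge2$, the vector $\Lambda_\ell o^J$ has nonsingular covariance when $J=\emptyset$ and when $J=J_t$ with $t$ in layer $\ell$ or later. These conditions involve only the architecture, and we verify them for Algorithm 1.

**Proposition 1 (Gaussian limit of PreConc).** *Fix a nondegenerate block cascade and let $\rho=\operatorname{Var}(w^\top o^\emptyset)$. There are $K,c>0$ such that, for all $b_1\ge\dots\ge b_L\ge2$,*

$$|R(\hat h_n)-\sigma^2\rho|\le K\Big(\omega(b_L^{-c})+\sum_{\ell<L}b_{\ell+1}^2\,\omega(b_\ell^{-c})^{1/2}\Big).\tag{4}$$

*In particular, $R(\hat h_n)\to\sigma^2\rho$ for separated block sizes.*

*Proof sketch.* Different queries reach different leaves, each containing a nearby point of the tree's own block. The partition carries little information about the labels of these few points. The tree therefore acts as an independent draw from the conditional law of the label given the features in its block, which is (2). □

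**Remark 1.** For Hölder $f$, take $b_1\asymp n$ and $b_{\ell+1}=\lfloor b_\ell^\theta\rfloor$ with $\theta>0$ small enough. The right side of (4) is then $\mathcal O(n^{-c'})$ for some $c'>0$.

The second property limits what any splitting rule can do when subsamples are independent.

**Proposition 2 (Noise in the selected leaf).** *Consider an independent cascade with $(L-1)Ma\le n/2$. In a tree of the last layer, let $I$ index the training point in the leaf of the test point. There is $K_d\ge1$, depending only on $d$, such that every measurable $\psi\ge0$ satisfies*

$$\mathbb E\psi(\epsilon_I)\le\big(K_d\,\mathbb E\psi(\epsilon)^2\big)^{1/2}.$$

*Proof sketch.* Any $k$ leaves of a tree can be cut out by a tree with $\mathcal O(k)$ leaves. A counting argument then shows that the squared leaf probabilities have expected sum $\mathcal O(1/a)$. The Cauchy–Schwarz inequality gives the claim. □

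## 6 Depth is exponentially more powerful than width

We begin with the independent cascade.

**Theorem 3 (Independent subsamples).** *There are $K,c>0$, depending only on $d$, for which the following hold.*

1. *For all $M$ and all $a\le n$,*
$$0\le R(h_{M,n})-R(h_{\infty,n})\le\frac{2\|f\|_\infty^2+K\sigma^2}{M}.$$
2. *If $(L-1)Ma\le n/2$ and $\Pr[|f(x_I)-f(x)|>c\sigma]\le1/4$, then $R(\bar h_{L,M,n})\ge c\sigma^2/M$.*
3. *Let $x$ be uniform, $f=0$ and $a=\lfloor n^{1/12}\rfloor$. Use CART, with ties broken without using the labels. For all large $n$ and all $M\le n^{1/3}$,*
$$c\sigma^2/M\le R(\bar h_{2,M,n})\le K\sigma^2/M.$$
*This example satisfies the hypotheses of [3, Theorem 4] and violates (1).*

*Proof sketch.* By Proposition 2, the label returned by one tree has noise of order $\sigma$. The trees of the last layer are conditionally independent, so averaging gains at most a factor $M$. For $f=0$, sign symmetry shows that they are almost uncorrelated. □

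**Remark 2.** The probability condition in part 2 follows from the small leaf variation assumed in [3]. The step of [3] that fails is its Eq. (72). It bounds the noise of the second layer by the variation of $f$ in a cell, although each leaf still stores a raw label.

Coordinating the subsamples changes the rate.

**Theorem 4 (Depth is exponentially more powerful than width).** *Fix $L\ge1$ and use separated block sizes.*

1. *For $M\ge5$, Algorithm 1 with $k=\lfloor\sqrt{M-1}\rfloor$ is nondegenerate, has at most $M$ trees per layer, and satisfies*
$$\lim_{n\to\infty}R(\hat h_n)\le\frac{\sigma^2}{(k(k-1))^L}\le\frac{\sigma^2}{(M-3\sqrt M+2)^L}.$$
2. *Every nondegenerate block cascade satisfies*
$$\lim_{n\to\infty}R(\hat h_n)\ge\frac{\sigma^2}{\prod_{\ell=1}^L(1+M_\ell)-1}.$$

*Hence the best limiting risk of such cascades with $L$ layers of at most $M$ trees is $(1+o(1))\sigma^2M^{-L}$ as $M\to\infty$.*

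*Proof sketch.* Proposition 1 reduces both parts to the model (2). **(T4.1).** Each tree inherits an error from the previous layer and adds a fresh error. The inherited errors almost cancel within each group of $k$ trees, and the fresh errors are independent. Each layer thereby divides the variance by at least $k(k-1)$. **(T4.2).** One plus the Fisher information about a common shift of all tree outputs grows by at most a factor $1+M_\ell$ in layer $\ell$. □

**Remark 3.** Informally, tree $(\ell+1,i,j)$ returns about

$$A_{\ell,j}(x)-\bar A_{\ell,-j}(x)+\bar A_{\ell,-j}(x_I),$$

where $\bar A_{\ell,-j}$ averages the other $k-1$ groups and $x_I$ is the point in the leaf. The first two terms vanish when summed over $j$. Each leaf thus contributes a whole forest, evaluated at a new point. The shared tree $W_\ell$ keeps the next layer from reading the label off one feature and simply copying it.

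**Remark 4.** With $k=3$ and $T=10L$ trees, the limiting risk is at most $\sigma^26^{-T/10}$. Part 2 shows that no nondegenerate block cascade with $T$ trees goes below $\sigma^22^{-T}$. Limiting risk $\delta\sigma^2$ therefore takes $\Theta(\log(1/\delta))$ trees, while a random forest needs $\Omega(1/\delta)$ under the conditions of Theorem 3. By a diagonal argument, Algorithm 1 is consistent with ten trees per layer when $L$ grows slowly enough with $n$.

## 7 Conclusion

PreConc can multiply the noise reductions of successive layers of fully grown trees. The resulting rate is $M^{-L}$, and it is optimal among nondegenerate block cascades. Small independent subsamples give no such gain.

These results concern the number of trees and make no claim of optimality in $n$. Our proof needs rapidly decreasing blocks, and hence very large samples at large depth. We do not know whether the rate persists with blocks of comparable sizes, or with CART cuts in the smallest nodes.

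## References

[1] L. Breiman. Random forests. *Machine Learning*, 45:5–32, 2001.

[2] Z.-H. Zhou and J. Feng. Deep forest. *National Science Review*, 6:74–86, 2019.

[3] S.-H. Lyu, Y.-X. He, and Z.-H. Zhou. Depth is more powerful than width with prediction concatenation in deep forest. *NeurIPS*, 2022.

[4] E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43:1716–1741, 2015.

[5] E. Scornet. On the asymptotics of random forests. *Journal of Multivariate Analysis*, 146:72–83, 2016.

[6] D. Chetverikov, A. Shaikh, and D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.

[7] N. Waltz. Grafting: Making random forests consistent. arXiv:2403.06015, 2024.

[8] S.-H. Lyu, L. Yang, and Z.-H. Zhou. A refined margin distribution analysis for forest representation learning. *NeurIPS*, 2019.

[9] L. Arnould, C. Boyer, and E. Scornet. Analyzing the tree-layer structure of deep forests. *ICML*, 2021.

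[10] S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, and B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108, 2024.

[11] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[12] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43:23–37, 1986.

[13] N. Meinshausen. Quantile regression forests. *Journal of Machine Learning Research*, 7:983–999, 2006.

[14] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

# Supplementary Materials

## A Proofs

We start with three lemmas. The positive constants $K,c$ may change between lines and never depend on sample or block sizes.

We use the following consequence of the relative Vapnik–Chervonenkis inequality [14, Theorem 5.1]. Let $P_q$ be the empirical law of $q$ independent points from $P$, and let $\mathcal U$ be a class of sets with at most $\Gamma$ traces on any $2q$ points. For $v>0$, with probability at least $1-e^{-v}$,

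$$P(U)\le2P_q(U)+\frac{4(v+\log(4\Gamma))}{q}\qquad\text{for all }U\in\mathcal U.\tag{5}$$

**Lemma 5 (Leaf probabilities).** *Draw $q\ge0$ independent points from any law $P$ on $\mathbb R^D$. Let $\Pi$ be any data-dependent tree partition with at most one of these points in each leaf. Then $\mathbb E\sum_{C\in\Pi}P(C)^2\le K/(q+1)$, where $K$ depends only on $D$.*

*Proof.* The case $q=0$ is trivial. Fix $1\le k\le q$ and mark at most $k$ leaves of an arbitrary tree. At most $k-1$ cuts separate marked leaves from each other. The other cuts on the paths from the root to the marked leaves form at most $2k-1$ chains. Each chain passes from a box to a sub-box, so it can be replaced by at most $2D$ cuts. After adding cuts if necessary, the marked set is a union of leaves of a tree with exactly $t=5Dk$ leaves.

The trace of this set on $2q$ points is determined by the tree's shape, its cut coordinates, its marks and the number of points in each leaf. Indeed, these data determine recursively which points go left at each node. Hence

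$$\Gamma\le(8D)^t\binom{2q+t}{t},\qquad \log(4\Gamma)\le Kk\log(eq/k).$$

Let $p_1\ge p_2\ge\cdots$ be the leaf probabilities of $\Pi$, padded with zeros. The $k$ largest leaves have empirical mass at most $k/q$ and probability at least $kp_k$. Integrating the tail bound (5) gives

$$\mathbb Ep_k^2\le Kq^{-2}\log^2(eq/k).$$

These terms sum to at most $K/q$ over $k\le q$. Finally, $\sum_{k>q}p_k^2\le p_q\le1/q$. □

For a law $\nu$ on a Euclidean space, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the standard Gaussian law.

**Lemma 6 (Shearer's inequality).** *Let $\nu$ be a law on $\mathbb R^b$, and let $S\subseteq[b]$ be random with $\Pr[i\in S]\le p$ for all $i$. Then the marginal $\nu_S$ satisfies $\mathbb E\,\mathrm{KL}(\nu_S)\le p\,\mathrm{KL}(\nu)$.*

*Proof.* Let $\delta_i$ be the expected relative entropy of coordinate $i$ given all preceding coordinates. The chain rule gives $\mathrm{KL}(\nu)=\sum_i\delta_i$. The chain rule and convexity give $\mathrm{KL}(\nu_S)\le\sum_{i\in S}\delta_i$. Take expectations. □

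Now fix a nondegenerate block cascade. The *record* of a point before layer $\ell$ consists of its input, its label and the predictions of all earlier trees at that point. A record is *ideal* if it has the law of

$$\big(x,\ f(x)+\sigma\varepsilon,\ (f(x)+\sigma o_s^J)_{s\text{ before layer }\ell}\big),$$

with $x$ independent of the Gaussian model. Here $J=J_t$ for a point of $B_t$, and $J=\emptyset$ for the test point.

The *passengers* of layer $\ell$ are the test point and the points of all later blocks. For a given tree in this layer, a passenger that is not a guest is a *query*. Write $z_u$ for the layer-$\ell$ feature vector of a point $u$, and set

$$m_t([x,v])=f(x)+\beta_t^\top(v-f(x)\mathbf 1).$$

**Lemma 7 (One tree).** *Suppose that layer $\ell$ receives independent ideal records for its blocks and its $N$ passengers. Fix a tree $t$ in this layer and put $b=b_\ell$. On an extension of the probability space there are variables $e_u,\zeta_u$, indexed by the queries, such that:*

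1. *$|e_u|\le K\omega(b^{-c})$;*
2. *$(\zeta_u)_u$ is standard Gaussian and independent of the family formed by all passenger records and all $e_u$;*
3. *with probability at least $1-KN^2b^{-c}$, the tree predicts $m_t(z_u)+e_u+\sigma\tau_t\zeta_u$ at every query $u$.*

*Proof.* We may assume that $b$ is large and $N\le b$, since otherwise the claim is trivial for suitable constants. The tree has $q$ training points, with $b\le q\le2b$. Almost surely they have no ties in any coordinate. The queries are independent of each other and of everything used to grow the tree.

**Step 1: Feature laws.** Let $P$ be the feature law of a point of $B_t$, and let $Q_u$ be that of query $u$. The input $x$ has the same law under both. Given $x$, the new features are Gaussian under both, with mean $f(x)\mathbf 1$ and nonsingular covariances $\Sigma$ and $\Sigma_u$ that do not depend on $x$.

Put $r_u=dQ_u/dP$, which equals $1$ in the first layer. For small $\eta>0$ the matrix $(1+\eta)\Sigma_u^{-1}-\eta\Sigma^{-1}$ is positive definite, so

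$$\int r_u^{1+\eta}\,dP\le K.\tag{6}$$

The constants are uniform because only finitely many laws $Q_u$ occur.

Call a query *typical* if $r_u(z_u)\le b^{\gamma/4}$ and $\|z_u\|_\infty\le\log b$. By (6) and Gaussian tail bounds, all queries are typical with probability at least $1-KNb^{-c}$.

**Step 2: Distinct leaves.** Let $P_b$ be the empirical feature law of $B_t$. Boxes have at most $(2b+1)^{2D}$ traces on $2b$ points. By (5), the event

$$E=\{P(C)\le2P_b(C)+b^{\gamma/4-1}\text{ for all boxes }C\}$$

has probability at least $1-1/b$. On $E$, every leaf has $P$-mass at most $3b^{\gamma/4-1}$. Thus, given the training data and the tree, a query is typical and falls in a specified leaf with probability at most

$$p=3b^{\gamma/2-1}.\tag{7}$$

By a union bound, the probability that $E$ holds and some typical query shares its leaf with another passenger is at most $N^2p$.

**Step 3: Small leaves.** Descend $j=\lfloor(\gamma/2)\log_3b\rfloor$ levels below each leaf of the upper part. A median cut gives each child between $1/3$ and $2/3$ of the points. Each resulting cell $C$ therefore contains $q(C)\ge b^{\gamma/2}$ training points.

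Measure side lengths and sup-norm diameters after applying $\arctan$ to every coordinate. A cut multiplies the point-weighted mean side length in its own coordinate by at most $2/3$, and leaves the other means unchanged. Each coordinate is chosen with probability $1/D$, so

$$\mathbb E\sum_C\frac{q(C)}q\operatorname{diam}(C)\le\pi D\Big(1-\frac1{3D}\Big)^j\le Kb^{-c}.$$

On $E$ we have $P(C)\le3q(C)/b\le6q(C)/q$. By Markov's inequality, with a smaller $c$, an independent point from $P$ falls in a cell of diameter greater than $b^{-c}$ with probability at most $Kb^{-c}$. Hölder's inequality and (6) give the same statement for a query, again with a smaller $c$. At a typical query, an $\arctan$-distance of at most $b^{-c}$ implies an ordinary distance of at most $Kb^{-c}\log^2b$.

Decrease $c$ once more. Let $G$ be the event that $E$ holds, all queries are typical, and their leaves contain distinct points $I(u)\in B_t$ with $\|z_{I(u)}-z_u\|_\infty\le b^{-c}$. Steps 1–3 give $\Pr[G]\ge1-KN^2b^{-c}$.

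**Step 4: Selected labels.** By (3), the labels in $B_t$ satisfy

$$y_i=m_t(z_i)+\sigma\tau_t\xi_i,$$

where $\xi$ is standard Gaussian in $\mathbb R^b$. It is independent of the $\sigma$-field $\mathcal G$ generated by the features of $B_t$, the guest records and the tree's seed.

The upper part has at most $q^{1-\gamma}$ leaves, and each of its cuts has at most $Dq^2$ possible values. The lower part is determined by the upper part and $\mathcal G$. Given $\mathcal G$, the partition $\Pi$ therefore takes at most $\exp(Kb^{1-\gamma}\log b)$ values.

Let $\nu$ be the law of $\xi$ given $(\mathcal G,\Pi)$. It is a Gaussian law conditioned on the value of $\Pi$, so $\mathbb E\,\mathrm{KL}(\nu)$ equals the conditional entropy of $\Pi$ given $\mathcal G$. Hence

$$\mathbb E\,\mathrm{KL}(\nu)\le Kb^{1-\gamma}\log b.$$

Let $S\subseteq B_t$ be the set of points whose leaves contain a typical query. On $E$, (7) gives $\Pr[i\in S\mid\mathcal G,\Pi]\le Np$. Lemma 6 yields

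$$\mathbb E[\mathbb 1_E\,\mathrm{KL}(\nu_S)]\le KNb^{-\gamma/2}\log b.\tag{8}$$

Now condition on $\mathcal G$, $\Pi$ and all query records. This determines $G$ and the indices $I(u)$, and the law of $\xi$ is still $\nu$. On $G$, couple $(\xi_{I(u)})_u$ maximally with a standard Gaussian vector $(\zeta_u)_u$, and put $e_u=m_t(z_{I(u)})-m_t(z_u)$. Off $G$, draw $(\zeta_u)_u$ independently and put $e_u=0$.

Claim 1 follows from $|m_t(z)-m_t(z')|\le K\omega(\|z-z'\|_\infty)$. Claim 2 holds because the conditional law of $(\zeta_u)_u$ is always standard Gaussian. By (8) and the inequalities of Pinsker and Jensen, the coupling fails on $G$ with probability at most $K(Nb^{-\gamma/2}\log b)^{1/2}$. This proves claim 3. □

### A.1 Proof of Proposition 1 and Proposition 2

*Proof of Proposition 1.* Before the first layer, all records are independent and ideal. Each layer is a Markov kernel, which maps the records of its blocks and passengers to the updated passenger records.

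Suppose that layer $\ell<L$ receives independent ideal records. Given the passenger records, its trees are independent, since they have disjoint blocks and independent seeds. Apply Lemma 7 to each tree with conditionally independent couplings. All the variables $\zeta_{t,u}$ are then independent standard normals, jointly independent of the passenger records and the shifts $e_{t,u}$.

A guest receives its own label, because the tree is fully grown. If each query received $m_t(z_u)+\sigma\tau_t\zeta_{t,u}$, then by (2) the updated records would be independent and ideal. Shifting a normal variable of standard deviation $\sigma\tau_t$ by $e$ costs at most $|e|/(\sigma\tau_t)$ in total variation. Since $N\le Kb_{\ell+1}$ and $\omega(t)\ge t$, the updated records are within total variation distance $Kb_{\ell+1}^2\omega(b_\ell^{-c})$ of independent ideal records.

Markov kernels contract total variation. The actual input to the last layer is therefore within

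$$\delta=K\sum_{\ell<L}b_{\ell+1}^2\,\omega(b_\ell^{-c})$$

of an independent ideal input. Apply Lemma 7 to the last layer, where $N=1$. We obtain a coupling under which

$$|\hat h_n(x)-f(x)-\sigma w^\top o^\emptyset|\le K\omega(b_L^{-c})$$

outside an event of probability at most $\delta+Kb_L^{-c}$.

The last layer has no guests. Thus $|\hat h_n(x)-f(x)|\le2\|f\|_\infty+\max_i|\epsilon_i|$, where the maximum runs over $M_Lb_L$ observations. The fourth moment of this bound is at most $K\log^2b_L$. By the Cauchy–Schwarz inequality,

$$|R(\hat h_n)-\sigma^2\rho|\le K\omega(b_L^{-c})+K(\delta+b_L^{-c})^{1/2}\log b_L.$$

Use $\log b_L\le b_{\ell+1}$ for $\ell<L$, and decrease $c$, to obtain (4). □

*Proof of Proposition 2.* Let $S$ be the subsample of the given tree. Call a point of $S$ *fresh* if no tree of an earlier layer uses it, and let $q$ be the number of fresh points. The earlier layers use at most $n/2$ indices. Given these indices, $q$ is hypergeometric with mean at least $a/2$ and variance at most $a/4$. Chebyshev's inequality gives $\Pr[q<a/4]\le4/a$, so $\mathbb E[1/(q+1)]\le8/a$.

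Condition on all subsample index sets, and on the observations and seeds used by the earlier layers. The feature map of the last layer is now fixed. The features of the fresh points are independent and have the same law $P$ as the features of the test point. Each leaf contains at most one fresh point.

Let $p_i$ be the $P$-mass of the leaf of $i\in S$. Lemma 5, with $D\le d+1$, gives $\mathbb E\sum_{i\in S}p_i^2\le K_d/a$. Since $S$ is independent of the data,

$$\mathbb E\psi(\epsilon_I)=\mathbb E\sum_{i\in S}p_i\psi(\epsilon_i)\le\Big(\frac{K_d}a\Big)^{1/2}\big(a\,\mathbb E\psi(\epsilon)^2\big)^{1/2}.\qquad\square$$

### A.2 Proof of Theorem 3

Let $g_1,\dots,g_M$ be the predictions of the last layer at $x$. They are independent and identically distributed given $x$, the data and the earlier layers. Let $\bar g$ be their conditional mean. As in [5, Theorem 3.3],

$$R(\bar h_{L,M,n})=\mathbb E(\bar g-f(x))^2+\frac{\mathbb E(g_1-\bar g)^2}M\ge\frac{\mathbb E(g_1-f(x))^2}M.\tag{9}$$

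**(T3.1).** For $L=1$ we have $\bar g=h_{\infty,n}(x)$. Proposition 2 with $\psi(v)=v^2$ gives

$$\mathbb E(g_1-\bar g)^2\le\mathbb Eg_1^2\le2\|f\|_\infty^2+2\sqrt{3K_d}\,\sigma^2.\tag{10}$$

Insert this in the identity in (9).

**(T3.2).** Let $\psi$ be the indicator of $\{|v|\le\sigma/(4K_d)\}$. Then $\mathbb E\psi(\epsilon)^2\le1/(4K_d)$, so Proposition 2 gives $\Pr[|\epsilon_I|\le\sigma/(4K_d)]\le1/2$.

Take $c=1/(256K_d^2)$. With probability at least $1/4$,

$$|g_1-f(x)|\ge|\epsilon_I|-|f(x_I)-f(x)|\ge\frac{\sigma}{8K_d}.$$

Thus $\mathbb E(g_1-f(x))^2\ge c\sigma^2$, and (9) gives the claim.

**(T3.3).** The lower bound follows from part 2. For the upper bound, condition on all subsample index sets. Suppose that the subsample of $g_1$ is disjoint from that of $g_2$ and from those of the first layer. Negating its labels preserves the data distribution, the features and $g_2$. It also preserves all CART scores in the tree of $g_1$, and hence negates $g_1$. The conditional expectation of $g_1g_2$ is therefore zero.

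Disjointness fails with probability at most $(M+1)a^2/n$. For any index sets, the conditional expectation of $|g_1g_2|$ is at most $a\sigma^2$, because each $g_j^2$ is bounded by the sum of its $a$ squared labels. With (10), this gives

$$R(\bar h_{2,M,n})\le\frac{K\sigma^2}M+\frac{(M+1)a^3\sigma^2}n\le\frac{(K+2)\sigma^2}M\qquad\text{for }M\le n^{1/3}.$$

We next check the hypotheses of [3, Theorem 4]. The function $f=0$ is additive and has zero variation in every cell. Also, $a\to\infty$ and $a\log n/n\to0$. The first alternative of their Assumption 2 requires

$$(\log a)^{2d-2}(\log n)^2\,\mathbb E\Big[\max_{i\ne j}|\phi_{i,j}(y_i,y_j)-\phi_{i,j}|\Big]^2\to0.$$

Here $\phi_{i,j}$ is the probability, given the inputs, that one tree connects $x$ to observation $i$ and a second tree connects it to observation $j$. The quantity $\phi_{i,j}(y_i,y_j)$ also conditions on these two labels. As in Eqs. (62)–(68) of [3], a connected observation belongs to the tree's subsample. Both probabilities are thus at most $(a/n)^2$, in either layer and for every $M$. The condition follows.

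Finally, let $M=\lfloor n^{1/6}\rfloor$ and $M'=\lfloor n^{1/3}\rfloor$. For large $n$, our bounds give

$$R(\bar h_{2,M,n})-R(\bar h_{2,M',n})\ge\tfrac c2\sigma^2n^{-1/6}.$$

If (1) held for both $M$ and $M'$, this difference would be $\mathcal O(n^{-1/3}\log n)$, a contradiction. □

### A.3 Proof of Theorem 4

By Proposition 1, it suffices to check nondegeneracy of Algorithm 1 and to bound $\rho$.

**(T4.1).** Put $\kappa=k(k-1)=\lambda^2$. In this proof, $A_i$ and $W$ denote the counterparts of $A_{\ell,i}$ and $W_\ell$ in the Gaussian model with $J=\emptyset$. We prove the following statement by induction on $\ell$.

*We have $A_i=Z+A_i'$, where $Z,A_1',\dots,A_k',W$ are independent centered Gaussian variables. Moreover $\operatorname{Var}W=1$, $\operatorname{Var}A_i'=\tau_\ell^2/k$ for some $\tau_\ell>0$, and*

$$s_\ell:=\operatorname{Var}Z+\tau_\ell^2/\kappa\le\kappa^{-\ell}.\tag{11}$$

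Note that $s_\ell$ is the variance of the average of any $k-1$ of the $A_i$. For $\ell=1$ the statement holds with $Z=0$ and $\tau_1=1$.

Assume it for $\ell$. After multiplication by $1+\lambda$, the new features for $J=\emptyset$ are $F_i=A_i+\lambda W$. The hosts of tree $(\ell+1,i,j)$ are the $k$ trees in group $j$ of layer $\ell$. For this host set the features are instead

$$F_j=\varepsilon+\lambda W,\qquad F_{i'}=A_{i'}+\lambda W\quad(i'\ne j),$$

where $\varepsilon$ is independent of the other variables.

Both feature vectors have nonsingular covariance, since each coordinate contains its own independent Gaussian summand. The host sets of later blocks contain no tree of layers $1,\dots,\ell$, so they give the same features as $J=\emptyset$.

We now compute (3). Let $\bar F_{-j}$ and $\bar A_{-j}$ denote averages over $i'\ne j$. The differences $F_{i'}-\bar F_{-j}$, for $i'\ne j$, are jointly independent of $(\varepsilon,W,\bar A_{-j})$. It therefore suffices to condition on $F_j$ and $\bar F_{-j}$. We have $\lambda W=F_j-\varepsilon$ and $\bar A_{-j}=\bar F_{-j}-F_j+\varepsilon$. The conditional density of $\varepsilon$ at $v$ is thus proportional to

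$$\exp\Big(-\frac{v^2}2-\frac{(F_j-v)^2}{2\kappa}-\frac{(\bar F_{-j}-F_j+v)^2}{2s_\ell}\Big).$$

Its variance and mean are

$$\tau_{\ell+1}^2=\frac{s_\ell}{1+s_\ell(1+1/\kappa)}>0,\qquad \tau_{\ell+1}^2\Big(\frac{F_j}\kappa+\frac{F_j-\bar F_{-j}}{s_\ell}\Big).\tag{12}$$

By (2), the output of this tree for $J=\emptyset$ is the linear function in (12), evaluated at the features for $J=\emptyset$, plus $\tau_{\ell+1}\zeta_{\ell+1,i,j}$. Since $\sum_j(F_j-\bar F_{-j})=0$, the new group averages are

$$Z^+ +\frac{\tau_{\ell+1}}k\sum_j\zeta_{\ell+1,i,j},\qquad\text{where } Z^+=\frac{\tau_{\ell+1}^2}\kappa\Big(\frac1k\sum_jA_j+\lambda W\Big).$$

The tree $W_{\ell+1}$ has no hosts, so its features are independent of $\varepsilon$ and its output is a fresh standard normal variable. This gives the required decomposition and completes the check of nondegeneracy.

The variable in parentheses has variance at most $s_\ell+\kappa\le1+\kappa$. Using $\tau_{\ell+1}^2\le s_\ell$ and (12), we find

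$$s_{\ell+1}\le\frac{\tau_{\ell+1}^2}\kappa\Big(1+\tau_{\ell+1}^2\big(1+\tfrac1\kappa\big)\Big)\le\frac{\tau_{\ell+1}^2}\kappa\Big(1+s_\ell\big(1+\tfrac1\kappa\big)\Big)=\frac{s_\ell}\kappa.$$

This proves (11). The output averages all $k$ groups, so $\rho\le s_L\le\kappa^{-L}$. Finally, $k\ge\sqrt M-1$ gives $\kappa\ge M-3\sqrt M+2$.

**(T4.2).** Define

$$\theta_t=\frac{1-\beta_t^\top\mathbf 1}{\tau_t},\qquad \mathcal I_\ell=\sum_{t\text{ in layers }1,\dots,\ell}\theta_t^2,\qquad\mathcal I_0=0.$$

Each $o_t^J$ is a linear form in $(\varepsilon,\zeta)$. The rows of each $\Lambda_\ell$ sum to one, so induction in (2) shows that every $o_t^J$ takes the value $1$ at $(\varepsilon,\zeta)=(1,\theta)$.

For $t$ in layer $\ell$, consider the linear form $\varepsilon-\beta_t^\top\Lambda_\ell o^{J_t}$. It involves only $\varepsilon$ and the $\zeta_s$ of earlier layers. By (3), its coefficient vector has Euclidean norm $\tau_t$. Its value at $(1,\theta)$ is $\tau_t\theta_t$. The Cauchy–Schwarz inequality gives $\theta_t^2\le1+\mathcal I_{\ell-1}$. Summing over the layer, we obtain

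$$1+\mathcal I_\ell\le(1+M_\ell)(1+\mathcal I_{\ell-1}).$$

The form $w^\top o^\emptyset$ involves only $\zeta$. Its coefficient vector has squared norm $\rho$, and its value at $\theta$ is $1$. A second application of the Cauchy–Schwarz inequality gives

$$\rho\ge\frac1{\mathcal I_L}\ge\frac1{\prod_{\ell=1}^L(1+M_\ell)-1}.\qquad\square$$
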